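# Structural Controllability of Sparse Linear Ensemble Systems over Graphs and Planar Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sparsity pattern is structurally controllable over a compact parameterization space if some real, continuous linear ensemble system with that pattern is uniformly controllable. Chen characterized these patterns over intervals, left the circle open, and conjectured that none exists in dimension greater than one. We give a necessary and sufficient condition over every finite graph without isolated vertices and over every compact planar set with nonempty interior. It asks for a Hamiltonian decomposition and for enough inputs to reach each strong component. Call a component odd or even according to the parity of its size divided by its period. Over a graph, an odd component needs as many inputs as the cutwidth of the graph, and an even one needs one or two. Over a planar set with interior, odd components are excluded and even ones need two inputs. The conjecture is therefore false in dimension two. It is true in all higher dimensions. For arbitrary two-dimensional compact polyhedra, we determine which state patterns can be made controllable, though not the exact number of inputs.

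## 1 Introduction

This paper studies how structural controllability of a linear ensemble depends on the space that indexes its members. Let $\Sigma$ be a compact metric space, and consider

$$\dot x(t,\sigma)=A(\sigma)x(t,\sigma)+B(\sigma)u(t),\qquad \sigma\in\Sigma, \tag{1}$$

where $A:\Sigma\to\mathbb R^{n\times n}$ and $B:\Sigma\to\mathbb R^{n\times m}$ are continuous and the input $u$ does not depend on $\sigma$. A sparsity pattern forces some entries of $A$ and $B$ to vanish. We ask when the other entries can be chosen so that (1) is uniformly controllable.

An interval describes a population whose members differ in one scalar quantity. An unknown phase leads to a circle, a family that branches into several regimes leads to a tree, and oscillators with unknown stiffness and damping lead to a rectangle.

Structural controllability of a single system goes back to Lin [1]. Chen [2] introduced the ensemble problem and solved it for finite unions of intervals: every state must be accessible from an input, and the states must be covered by disjoint cycles. He posed the circle as an open problem and conjectured that no pattern is structurally controllable over a continuum of dimension greater than one. Subsequent structural results concern averaged controllability [3, 4] and switched ensembles [5].

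The results known to us for uniform controllability in higher dimensions are negative. Schönlein and Helmke [6] showed, under additional hypotheses, that there can be at most two parameters, and that two parameters exclude a branch of real eigenvalues. Dirr and Schönlein [7] obtained single-input obstructions for circles and for dimension greater than one. Chen [8] proved that no real-analytic pair is uniformly controllable over a set with interior in $\mathbb R^d$, $d\ge2$, whatever the number of inputs. Obstructions are also studied in [9], whose precise statement we have not been able to consult. Example 2 below shows that interior points alone are not an obstruction for continuous pairs with two inputs.

Our main result, Theorem 3.1, extends Chen's characterization to all finite graphs without isolated vertices and to all compact planar sets with interior. It covers arbitrary patterns and any number of inputs. It settles the circle, disproves the conjecture in dimension two, and confirms it in dimension at least three. The last assertion is a modest extension of [6]. Two quantities that play no role over an interval enter the answer: the period of each strong component of the pattern, and the cutwidth of $\Sigma$. Theorem 3.2 treats all two-dimensional compact polyhedra, with a gap between the necessary and the sufficient number of inputs.

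Section 2 collects the tools, Section 3 states the results, Section 4 proves them, and Section 5 lists what remains open.

## 2 Preliminaries

**Notations.** We write $C(\Sigma)$ for the continuous complex functions on $\Sigma$ with the supremum norm, $e_i$ for the standard unit vectors, and $\operatorname{adj}$ for the adjugate matrix. A left eigenvector satisfies $y^\top A=\lambda y^\top$. If $\lambda$ is a simple eigenvalue with right and left eigenvectors $x$ and $y$, then $\operatorname{adj}(\lambda I-A)$ is a nonzero multiple of $xy^\top$.

For $\lambda,\gamma_1,\dots,\gamma_r\in C(\Sigma)$, let
$$M(\lambda;\gamma_1,\dots,\gamma_r):=\text{closure of }\Big\{\sum_l q_l(\lambda)\gamma_l \;\Big|\; q_l\in\mathbb C[z]\Big\}.$$
Whether this space equals $C(\Sigma)$ is unaffected by multiplying all $\gamma_l$ by one nowhere vanishing continuous function.

### 2.1 Basic Notions from Graph Theory

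A *Hamiltonian decomposition* of a digraph is a family of disjoint cycles covering its nodes. Self-arcs count as cycles. The *period* of a strongly connected digraph that has a cycle is the greatest common divisor $d$ of its cycle lengths. Its nodes split into classes $C_1,\dots,C_d$ such that every edge goes from some $C_s$ to $C_{s+1}$, with indices modulo $d$.

The word *graph* is reserved for a nonempty, finite, simple, undirected graph without isolated vertices, regarded as a topological space. For a vertex set $S$, let $\partial S$ be the number of edges with exactly one end in $S$. The *cutwidth* $\operatorname{cw}(\Sigma)$ of a graph $\Sigma$ is the minimum, over all orderings $v_1,v_2,\dots$ of its vertices, of $\max_i\partial\{v_1,\dots,v_i\}$.

### 2.2 Facts from Topology and Approximation

Dimension means covering dimension. We use three facts about compact metric spaces [10, Chs. III, IV, VI]:

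- A countable union of closed sets of dimension at most $k$ has dimension at most $k$.
- A continuous surjection with finite fibers does not lower dimension.
- A subset of $\mathbb R^2$ has dimension two exactly when it has an interior point.

**Lemma 1.** *Let a compact set $K\subset\mathbb C$ be homotopy equivalent to a compact subset of $\mathbb R$. Then every continuous function on $K$ that is holomorphic in its interior is a uniform limit of polynomials.*

Indeed, $\mathbb C\setminus K$ is connected by Borsuk's separation theorem [10, Ch. VI], so Mergelyan's theorem [11, Ch. 20] applies. The lemma covers finite disjoint unions of points, trees and closed discs.

### 2.3 Control Theory for Linear Ensemble Systems

The pair $(A,B)$ is *uniformly controllable* if integrable inputs can steer every continuous initial profile arbitrarily close, in the supremum norm, to every continuous target profile.

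**Lemma 2** ([12]; see also [7]). *The pair $(A,B)$ is uniformly controllable if and only if the complex span of the columns of $A^kB$, $k\ge0$, is dense in $C(\Sigma)^n$. The property is inherited by closed subsets of $\Sigma$.*

The next lemma is a special case of the spectral decomposition used in [7].

**Lemma 3.** *Suppose that $A$ has continuous eigenvalues $\lambda_1,\dots,\lambda_n$ with values in pairwise disjoint closed discs, and continuous left eigenvectors $y_1,\dots,y_n$. If $M(\lambda_j;y_j^\top B)=C(\Sigma)$ for every $j$, then $(A,B)$ is uniformly controllable.*

*Proof.* In the coordinates $y_j^\top x$, the vector $q(A)Be_l$ has entries $q(\lambda_j)y_j^\top Be_l$. Multiply $q$ by polynomials tending to $1$ on the $j$th disc and to $0$ on the others. This shows that the closed span in Lemma 2 contains $M(\lambda_j;y_j^\top B)e_j$. ∎

We say that $\gamma:\Sigma\to\mathbb C^r$ *separates the fibers* of a map $\lambda$ if, for every $z$, the vectors $\gamma(\sigma)$, $\sigma\in\lambda^{-1}(z)$, are linearly independent. Criteria of the following kind appear in [13].

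**Lemma 4.** *If $\lambda:\Sigma\to\mathbb C$ and $\gamma$ are continuous and $\gamma$ separates the fibers of $\lambda$, then the functions $\sum_l u_l(\lambda)\gamma_l$, with $u_l$ continuous, are dense in $C(\Sigma)$.*

*Proof.* On each fiber, a given $\varphi\in C(\Sigma)$ equals a constant linear combination of the $\gamma_l$. By compactness, that combination is within $\epsilon$ of $\varphi$ on all nearby fibers. Patch these combinations with a partition of unity on $\lambda(\Sigma)$. ∎

## 3 Problem Formulation and Main Results

### 3.1 Problem Formulation

As in [2], a sparsity pattern is a digraph $G$ with state-nodes $1,\dots,n$ and control-nodes $\beta_1,\dots,\beta_m$. Control-nodes have no in-neighbors, and we assume $n\ge1$. A real pair $(A,B)$ is *compliant* with $G$ if $a_{ij}\equiv0$ unless $j\to i$ is an edge, and $b_{il}\equiv0$ unless $\beta_l\to i$ is an edge.

**Definition 1.** The digraph $G$ is **structurally controllable over $\Sigma$** if some continuous pair on $\Sigma$ compliant with $G$ is uniformly controllable.

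A *component* of $G$ is a strong component $H$ of the subgraph induced by the state-nodes. We write $|H|$ for its number of nodes and $A_H$ for the corresponding diagonal block of $A$. Its *ancestors* are the state-nodes that lie in $H$ or have a path to $H$. Let
$$m(H):=\text{the number of control-nodes that have a path to }H.$$

**Definition 2.** Let a component $H$ have a Hamiltonian decomposition, so that its period $d$ divides $|H|$. We call $H$ **odd** or **even** according to the parity of $|H|/d$.

The coefficient of $z^{|H|-s}$ in the characteristic polynomial of $A_H$ is a signed sum over families of disjoint cycles with $s$ nodes in total. Hence

$$\det(zI-A_H)=p(z^d), \tag{2}$$

where $p$ is real and monic of degree $|H|/d$. Every cycle is odd. The smallest even component is a $2$-cycle with one self-arc.

### 3.2 A Necessary and Sufficient Condition

**Theorem 3.1.** *Let $\Sigma$ be of one of the following four types, and define $\nu_{\rm odd}$ and $\nu_{\rm even}$ accordingly.*

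| | $\Sigma$ | $\nu_{\rm odd}$ | $\nu_{\rm even}$ |
|---|---|---|---|
| (a) | a graph without cycles | $\operatorname{cw}(\Sigma)$ | $1$ |
| (b) | a graph with a cycle | $\operatorname{cw}(\Sigma)$ | $2$ |
| (c) | a compact subset of $\mathbb R^2$ with nonempty interior | $\infty$ | $2$ |
| (d) | a compact metric space of dimension at least $3$ | $\infty$ | $\infty$ |

*Then $G$ is structurally controllable over $\Sigma$ if and only if both of the following hold:*

- **C1.** *Every component has a Hamiltonian decomposition.*
- **C2.** *Every odd component $H$ has $m(H)\ge\nu_{\rm odd}$, and every even component $H$ has $m(H)\ge\nu_{\rm even}$.*

We refer to C1 and C2 together as **condition-C**. A finite union of disjoint intervals has cutwidth one. There, C2 is accessibility, and we recover the main theorem of [2].

**Example 1.** A circle has cutwidth two. So $G$ is structurally controllable over a circle exactly when C1 holds and every state-node can be reached from two control-nodes.

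A star with $q$ leaves has cutwidth $\lceil q/2\rceil$. Over this star a $2$-cycle needs $\lceil q/2\rceil$ inputs, and over a square it cannot be controlled at all. After one self-arc is added, it needs one input over the star and two over the square.

**Remark 1.** The pairs that we construct in case (c) are continuous and come from Baire's theorem. By [8], they cannot be real-analytic.

### 3.3 Two-dimensional Polyhedra

Let $r(\Sigma)$ be the least $r$ for which there are continuous maps $F:\Sigma\to\mathbb R^2$ and $b:\Sigma\to\mathbb R^r$ such that $b$ separates the fibers of $F$.

**Theorem 3.2.** *Let $\Sigma$ be a compact polyhedron of dimension two. Then $r(\Sigma)$ is finite, and $r(\Sigma)\le2$ if $\Sigma$ is a connected orientable surface. Moreover:*

1. *If $G$ is structurally controllable over $\Sigma$, then C1 holds and every component is even with $m(H)\ge2$.*
2. *If C1 holds and every component is even with $m(H)\ge r(\Sigma)+2$, then $G$ is structurally controllable over $\Sigma$.*

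Thus a pattern for $A$ can be made controllable over $\Sigma$, by adding finitely many inputs, exactly when C1 holds and all components are even. Four inputs then suffice over a sphere or a torus.

## 4 Analysis and Proofs of Main Results

The analysis has three parts. Section 4.1 proves necessity. Section 4.2 shows that one column of an even block can move all its eigenvalues in two dimensions. Sections 4.3–4.5 use this to construct controllable pairs.

### 4.1 Necessity of Condition-C

**Proposition 4.1.** *Condition-C is necessary in Theorem 3.1, and item 1 of Theorem 3.2 holds.*

Fix a compliant, uniformly controllable pair and a component $H$. The first item below is the multiplicity bound of [14]. The second is a version of the single-input obstruction of [7].

**Lemma 5.**

1. *Each $z\in\mathbb C$ is an eigenvalue of $A_H(\sigma)$ for at most $m(H)$ points $\sigma$.*
2. *If $m(H)=1$, then $K_H:=\bigcup_\sigma\operatorname{eig}A_H(\sigma)$ contains no Jordan curve.*

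*Proof.* The states indexed by the ancestors of $H$ form a uniformly controllable system with $m(H)$ inputs. Its eigenvalues include those of $A_H$. Replace $(A,B)$ by this system.

Let $\sigma_1,\dots,\sigma_q$ be distinct, and let $y_s^\top A(\sigma_s)=zy_s^\top$. If $\sum_s y_s^\top B(\sigma_s)=0$, then the functional $\varphi\mapsto\sum_s y_s^\top\varphi(\sigma_s)$ annihilates every column of every $A^kB$. By Lemma 2, all $y_s$ vanish. So the left eigenspaces for $z$ have total dimension at most $m(H)$, which proves item 1.

Now let $m(H)=1$. Each $z\in K_H$ determines a unique point $\sigma(z)$ and a unique left eigenvector $y(z)$ with $y(z)^\top B(\sigma(z))=1$. Both are continuous in $z$, because the set of triples (eigenvalue, parameter, eigenline) over $K_H$ is compact and projects bijectively onto $K_H$. The bounded operator
$$T\varphi(z):=y(z)^\top\varphi(\sigma(z))$$
sends $A^kB$ to $z^k$. Hence, for every $u\in C(\Sigma)$, the function $T(uB)=u\circ\sigma$ is a uniform limit of polynomials on $K_H$.

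Suppose that $K_H$ contains a Jordan curve. The map $\sigma(\cdot)$ has finite fibers, so we can choose $u$ such that $u\circ\sigma$ vanishes on an arc of the curve but not on the whole curve. By the maximum principle, $u\circ\sigma$ extends continuously to a holomorphic function inside the curve. By Carathéodory's theorem and Schwarz reflection, such a function cannot vanish on a boundary arc unless it is zero. This is a contradiction. ∎

Item 1 gives $m(H)\ge1$. It also gives C1: without a Hamiltonian decomposition $\det A_H\equiv0$, whereas $\Sigma$ is infinite. Write $p_\sigma$ for the polynomial (2) of $A_H(\sigma)$. Each number is then a root of $p_\sigma$ for at most $m(H)$ points $\sigma$.

**Lemma 6.** *If $\Sigma$ is a graph and $H$ is odd, then $m(H)\ge\operatorname{cw}(\Sigma)$.*

*Proof.* Only finitely many $p_\sigma$ share a root with the polynomial of a vertex. Subdivide each edge once, avoiding these points, and let $V'$ be the new vertex set. Adjacent vertices now have no common root.

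For a real $t$ that is not a root of any $p_v$, $v\in V'$, put $S(t):=\{v\in V'\mid p_v(t)>0\}$. Each edge with exactly one end in $S(t)$ has an interior point $\sigma$ with $p_\sigma(t)=0$. Thus $\partial S(t)\le m(H)$. Since the degree is odd, $S(t)$ passes from $\varnothing$ to $V'$ as $t$ increases, though perhaps not monotonically.

Vertices that change sides at the same $t$ are pairwise nonadjacent, so their effects on $\partial S$ add up. Move them one at a time, beginning with those that decrease $\partial S$. We obtain a sequence

$$\varnothing=S_0,S_1,\dots,S_N=V',\qquad |S_i\setminus S_{i-1}|\le1,\qquad \partial S_i\le m(H). \tag{3}$$

We make it monotone by the uncrossing argument of Bienstock and Seymour [15]. Among all sequences satisfying (3), minimize first $\sum_i\partial S_i$ and then $\sum_i|S_i|$. Suppose that $S_{i-1}\not\subseteq S_i$. Then $\partial(S_{i-1}\cup S_i)\ge\partial S_i$, since otherwise the union could replace $S_i$. The inequality
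$$\partial(S\cup S')+\partial(S\cap S')\le\partial S+\partial S'$$
now gives $\partial(S_{i-1}\cap S_i)\le\partial S_{i-1}$. So the intersection can replace $S_{i-1}$, contrary to minimality.

The sequence therefore orders $V'$ with all cuts of size at most $m(H)$. Restrict this order to the original vertices. If an original edge crosses a cut, so does one of its halves. Hence $\operatorname{cw}(\Sigma)\le m(H)$. ∎

*Proof of Proposition 4.1.* Suppose first that $\Sigma$ contains a circle and $m(H)=1$. Run around the circle $n$ times, one turn per unit of time. Along this path choose a continuous eigenvalue $\lambda(t)$ of $A_H$, $t\in[0,n]$, which is possible on an interval [16, §II.5.2]. Two of $\lambda(0),\dots,\lambda(n)$ coincide. By item 1 of Lemma 5, $\lambda(s)=\lambda(t)$ forces $t-s\in\mathbb Z$. A coincidence with the least positive $t-s$ thus gives a Jordan curve in $K_H$, contradicting item 2. With Lemma 6, this settles (a) and (b).

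For general $\Sigma$, the set on which $p_\sigma$ has exactly $q$ distinct roots is a difference of closed sets. On it, the distinct roots are locally continuous functions. A real root stays real locally, since otherwise its conjugate would be an additional root. So $\Sigma$ is a countable union of compact sets, each carrying a continuous root of $p_\sigma$, which can be taken real if $H$ is odd.

These root functions have finite fibers. By Section 2.2, $\dim\Sigma\le2$, and $\dim\Sigma\le1$ if $H$ is odd. If $\dim\Sigma=2$, the image of one root function has an interior point. So does $K_H$, and Lemma 5 gives $m(H)\ge2$. This proves the remaining assertions. ∎

### 4.2 Eigenvalues of Even Components

From now on, C1 is assumed. In this subsection, matrices are real and constant. Call a compliant matrix $A$ *regular* if:

- its eigenvalues are simple and nonzero;
- for each component $H$ and each eigenvalue of $A_H$, the left eigenvector of $A$ is nonzero exactly at the ancestors of $H$;
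- the right eigenvectors of each $A_H$ have no zero entry.

The same term applies to a single component regarded as a pattern by itself. Our aim is the following result.

**Proposition 4.2.** *Let $H$ be even. There are a node $o$ and a nonempty open set of regular matrices compliant with $H$ on which the derivative of each eigenvalue, with respect to the free entries of column $o$, maps onto $\mathbb C$.*

**Lemma 7.** *Regular matrices are open and dense among compliant matrices.*

*Proof.* Weight the cycles of a Hamiltonian decomposition so that their spectra lie on different circles centered at $0$. This shows that the eigenvalues are generically simple and nonzero. By block triangularity, the left eigenvector $y$ for an eigenvalue of $A_H$ then vanishes off the ancestors of $H$, and $y|_H\neq0$.

Let $i$ be an ancestor of $H$, and let $R$ be the set of nodes reachable from $i$. Then $y|_R$ is a left eigenvector of the principal submatrix $A_R$. The subgraph on $R$ is accessible from $i$ and has a Hamiltonian decomposition. By Lin's theorem [1] (see [2, Remark 1]), these two properties make $(A_R,e_i)$ controllable for generic $A$. The Hautus test gives $y_i\ne0$.

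The same argument for $A_H^\top$ treats right eigenvectors. Openness follows from continuity of simple eigenvalues and their eigenlines. ∎

**Lemma 8.** *If $H$ is even, some matrix compliant with $H$ has a polynomial $p$ in (2) without real roots.*

*Proof.* Throughout, $d$ is the period of $H$. Call a node set $V$ *good* if the subgraph it induces is strongly connected, has a Hamiltonian decomposition, and carries a matrix with characteristic polynomial $p_V(z^d)$ such that $p_V$ has at most one real root, counted with multiplicity. This condition on the matrix is open, so the matrix can be taken regular.

The node set of a cycle of length $\ell d$ is good, with $p_V(w)=w^\ell+1$. So $H$ can be partitioned into good sets. Take such a partition with the fewest parts. If there is one part we are done, because $\deg p$ is even.

Otherwise, strong connectivity gives distinct parts $V_1,\dots,V_s$, $s\ge2$, and edges $o_a\to i_{a+1}$, where $i_a,o_a\in V_a$ and indices are taken modulo $s$. We show that their union is good, which is a contradiction. Let $A_a$ be a regular matrix for $V_a$ as above, with polynomial $p_a$.

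Multiplying the entries of all edges leaving the class $C_d$ by a real $t\ne0$ turns $A_a$ into $\omega DA_aD^{-1}$. Here $\omega^d=t$, and $D$ is diagonal with entries $\omega^{-k}$ on $C_k$, $1\le k\le d$. This operation preserves regularity and multiplies the roots of $p_a$ by $t$. So we may assume that the real root of $p_a$, if there is one, equals $1$. In that case regularity gives

$$\operatorname{adj}(I-A_a)_{o_ai_a}\neq0. \tag{4}$$

If $p_a$ has no real root, we achieve (4) by multiplying $A_a$ by a positive constant. This is possible because $\operatorname{adj}(zI-A_a)_{o_ai_a}$ is a nonzero polynomial.

Give one connecting edge the weight $\epsilon$, the other connecting edges the weight $1$, and all remaining edges between parts the weight $0$. By the matrix determinant lemma, the resulting characteristic polynomial is
$$\prod_a\det(zI-A_a)-\epsilon\prod_a\operatorname{adj}(zI-A_a)_{o_ai_a}=P(z^d)-\epsilon Q(z^d),$$
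where $P=\prod_a p_a$. The second product is a polynomial in $z^d$ because the whole expression is one for every $\epsilon$. By (4), $Q(1)\ne0$.

For small $\epsilon$, all real roots of $P-\epsilon Q$ lie near $1$. There,
$$P(w)/Q(w)=c\,(w-1)^k\big(1+O(w-1)\big)$$
with $c\ne0$ and $k\ge0$. Choose $\epsilon$ with sign opposite to that of $c$. Then there is no real root if $k$ is even, and exactly one, which is simple, if $k$ is odd. The union is good. ∎

*Proof of Proposition 4.2.* By Lemmas 7 and 8, there is a small ball $\mathcal U$ of regular matrices on which $\lambda^d\notin\mathbb R$ for every eigenvalue $\lambda$. Fix a smooth branch $\lambda$ on $\mathcal U$, with eigenvectors normalized by $y^\top x=1$. Then $\partial\lambda/\partial a_{iv}=y_ix_v$.

Call a node $v$ *tight* at $A$ if the numbers $y_i$, for $i$ an out-neighbor of $v$, lie on one real line through $0$. The derivative of $\lambda$ with respect to column $v$ is onto exactly when $v$ is not tight. If $v$ is tight, the line is $\mathbb R\lambda y_v$, since $\lambda y_v=\sum_i a_{iv}y_i$.

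At no $A\in\mathcal U$ are all nodes tight. Otherwise, going around cycles would give $\lambda^\ell\in\mathbb R$ for every cycle length $\ell$, and hence $\lambda^d\in\mathbb R$.

Let $S_s(v)$ be the set of endpoints of walks of length $s$ from $v$. If $S_s(v)=\{w\}$ for some $s\ge1$, then $\lambda^{s-1}y_i=(A^{s-1})_{wi}\,y_w$ for every out-neighbor $i$ of $v$, so $v$ is tight. Consequently there is a node $o$ with $|S_s(o)|\ge2$ for all $s\ge1$. This property does not involve $\lambda$, so we use the same $o$ for every branch.

Suppose that $o$ is tight throughout a nonempty open set $\mathcal U'\subseteq\mathcal U$. Then the $y_i$, $i\in S_1(o)$, lie on one real line at each point of $\mathcal U'$. Assume inductively that this holds for $S_s(o)$. Given $i\in S_s(o)$, choose $i'\ne i$ in $S_s(o)$. We have
$$\frac{y_{i'}}{y_i}=\rho(\lambda),\qquad \rho(z):=\frac{\operatorname{adj}(zI-A)_{ii'}}{\operatorname{adj}(zI-A)_{ii}}.$$
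The rational function $\rho$ does not depend on column $i$ of $A$. It is nonzero and vanishes at infinity, so it is not constant. If $i$ were not tight at some point of $\mathcal U'$, varying column $i$ would move $\lambda$ over an open subset of $\mathbb C$ on which $\rho$ is real. This is impossible.

Thus all nodes of $S_s(o)$ are tight throughout $\mathcal U'$. It follows that the $y_i$, $i\in S_{s+1}(o)$, again lie on one real line, and the induction continues. Every node belongs to some $S_s(o)$, so all nodes are tight, a contradiction.

For each of the finitely many branches, $o$ is therefore tight only on a closed nowhere dense subset of $\mathcal U$. Remove these subsets. ∎

**The standard family.** Choose a regular $A^0$ compliant with $G$ whose even diagonal blocks lie in the sets of Proposition 4.2. Keep its off-diagonal blocks fixed, and give each component its own parameter $\zeta^H$:

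$$A_H(\zeta^H):=\begin{cases}(1+\zeta^H)A^0_H, & H\text{ odd},\ \zeta^H\in\mathbb R,\\[2pt] A^0_H+(\zeta^H_1v_1+\zeta^H_2v_2)e_o^\top, & H\text{ even},\ \zeta^H\in\mathbb R^2.\end{cases} \tag{5}$$

Here $v_1,v_2$ are real vectors supported on the out-neighbors of $o$ in $H$. By Proposition 4.2, a generic choice makes every eigenvalue of an even block a local diffeomorphism $\mathbb R^2\to\mathbb C$ at $0$.

We restrict $\zeta=(\zeta^H)_H$ to a small neighborhood of $0$. There, $A(\zeta)$ is regular, its eigenvalues $\lambda_j$ lie in disjoint closed discs, and its left eigenvectors $y_j(\zeta)$ are smooth. If $\lambda_j$ belongs to $A_H$, it is an injective function of $\zeta^H$ alone, and we call $j$ a *mode of $H$*. Lemma 3 applies to $A(\zeta(\sigma))$ for every continuous map $\zeta(\sigma)$ into this neighborhood.

### 4.3 Sufficiency over Graphs

**Proposition 4.3.** *Condition-C is sufficient in cases (a) and (b).*

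*Proof.* Let $c:=\operatorname{cw}(\Sigma)$, and let $v_1,v_2,\dots$ be an optimal ordering of the vertex set $V$.

*Construction of $A$.* Let $F:\Sigma\to\mathbb R^2$ be a piecewise linear drawing of $\Sigma$. It is injective except for finitely many crossings, each with two preimages interior to edges. Let $N$ be the set of these preimages. In case (a), take $N=\varnothing$.

Choose a piecewise linear $f:\Sigma\to\mathbb R$ that has $f(v_i)=i$, is strictly monotone on each edge, and is injective on $N\cup V$. In (5), put $\zeta^H=\eta f$ for odd $H$ and $\zeta^H=\eta F$ for even $H$. The small number $\eta>0$ will be chosen last.

*Construction of $B$.* By regularity, there is a constant compliant $B^0$ such that $c_{jl}:=y_j^\top B^0e_l$ is nonzero near $\zeta=0$ whenever $\beta_l$ has a path to the component of $j$. Let $W$ be an $m\times c$ matrix with positive entries and no vanishing minor, for instance $W_{l\kappa}=1/(l+\kappa)$. We set
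$$B:=B^0\operatorname{diag}(b),\qquad b:=Wa,$$
with $a:\Sigma\to\mathbb R^c$ defined next. The entries of $y_j^\top B$ are then $c_{jl}b_l$.

The $f$-images of the open edges are open intervals covering each number at most $c$ times. Going from left to right, color the edges with $1,\dots,c$ so that overlapping intervals have different colors. On an edge of color $\kappa$, put $a=e_\kappa$, except within $f$-distance $\delta<1/2$ of its ends. At a vertex, let $a$ be the unit vector of the color of one incident edge. On the remaining end segments, interpolate affinely in $f$.

In case (b) we have $c\ge2$, and we alter $a$ on finitely many short arcs. Their $f$-images are chosen pairwise disjoint and free of integers. Then $\delta$ is chosen smaller than the distance from the integers to these images and to $f(N)$. On each arc, replace $e_\kappa$ by $e_\kappa+\omega\chi e_{\kappa'}$, where $\kappa'\ne\kappa$, $\omega\in\mathbb R$, and $\chi$ is a trapezoidal bump of height one. There are two kinds of arcs.

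1. For each crossing $\{\sigma,\sigma'\}$, use an arc around $\sigma$ that contains no other point of $N$, with $\chi(\sigma)=1$ and a generic $\omega>0$. The $2\times2$ minors of $W$ are nonzero, so $(b_l,b_{l'})(\sigma)$ and $(b_l,b_{l'})(\sigma')$ are independent for all $l\ne l'$.
2. In each connected piece of $\Sigma\setminus(N\cup V)$ and for each $l$, use an arc with $\omega=-W_{l\kappa}/W_{l\kappa'}$. Then $b_l$ vanishes on a subarc.

The zero set of $b_l$ consists of finitely many points and arcs inside arcs of the second kind. The vector $a$ always has one or two nonzero entries, so two different $b_l$ have no common zero.

*Modes of even components.* Let $\lambda:=\lambda_j(\eta F)$. In case (a), $\lambda$ embeds the forest $\Sigma$, and some $c_{jl}b_l$ vanishes nowhere. Lemma 1 gives $M(\lambda;y_j^\top B)=C(\Sigma)$.

In case (b), take two control-nodes $\beta_l,\beta_{l'}$ that reach the component, and put $\gamma:=c_{jl}b_l$ and $\gamma':=c_{jl'}b_{l'}$. For small $\eta$, the pair $(\gamma,\gamma')$ separates the fibers of $\lambda$. Let a complex measure $\mu$ annihilate $M(\lambda;\gamma,\gamma')$.

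The set $\lambda(\operatorname{supp}\gamma)$ is a finite forest, because it misses an open arc of every piece of the drawing. By Lemma 1, the push-forward $\lambda_*(\gamma\mu)$ is zero. Every point outside $N$ is alone in its fiber, so $\mu$ is concentrated on $N\cup\{b_l=0\}$. The image of that set is a finite disjoint union of points and arcs. Hence $\lambda_*(\gamma'\mu)=0$ as well. Lemma 4 gives $\mu=0$, so $M(\lambda;\gamma,\gamma')=C(\Sigma)$.

*Modes of odd components.* Now $\lambda_j(\eta f)$ takes values in a line segment and has the same fibers as $f$. Let $J$ index $c$ control-nodes that reach the component. By Lemmas 1 and 4, it suffices to show that $\gamma:=(c_{jl}b_l)_{l\in J}$ separates the fibers of $f$. After its entries are rescaled by constants,
$$\gamma=D_\eta W_Ja,$$
where $W_J$ is invertible, and $D_\eta(\sigma)$ is diagonal with $D_\eta-I=O(\eta)$ in the Lipschitz norm.

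If $t$ is at distance at least $\delta$ from the integers, the values of $a$ on $f^{-1}(t)$ are distinct unit vectors, except that one may be altered by a bounded multiple of a different unit vector. They are independent.

If $|t-i|<\delta$, the fiber has two kinds of points. Those on edges passing over $i$ give distinct unit vectors, whose colors are not used at $v_i$. The other points, if any, are $\sigma_1,\dots,\sigma_q$ on edges at $v_i$. For $t=i$ the only such point is $v_i$. With $s:=|t-i|/\delta$,
$$a(\sigma_k)=(1-s)a(v_i)+se_{\kappa_k},$$
where the colors $\kappa_k$ are distinct. For $k\ge2$, replace the value at $\sigma_k$ by its difference from the value at $\sigma_1$, divided by $s$. Do this for both $a$ and $\gamma$. For $a$, the result consists of $a(\sigma_1)$, the vectors $e_{\kappa_k}-e_{\kappa_1}$, and the unit vectors of the passing edges. These are independent for all $s\in[0,1]$, because the entries of $a(\sigma_1)$ sum to one and vanish in the passing colors.

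In both situations, the tuples obtained from $a$ lie in a compact set of independent tuples. The tuples obtained from $\gamma$ differ from their images under $W_J$ by $O(\eta)$, uniformly in $t$. For the difference quotients, this uses the Lipschitz bound. So $\gamma$ separates the fibers when $\eta$ is small.

All modes are now covered, and Lemma 3 completes the proof. ∎

### 4.4 Sufficiency over Planar Sets

**Proposition 4.4.** *Condition-C is sufficient in case (c).*

Polynomials in $\lambda$ cannot approximate cutoff functions on a planar region. They can, however, cut off a function that already vanishes on a thin strip across the region, since their size on the strip is then irrelevant. We will create such functions by small perturbations of the system.

**Definition 3.** A continuous $\xi:\Sigma\to\mathbb R$ is a **slicing** for $\lambda\in C(\Sigma)$ if:

- **S1.** On each level set of $\xi$, every continuous function of $\lambda$ is a uniform limit of polynomials in $\lambda$.
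- **S2.** For all $a<a'$, some sequence of polynomials in $\lambda$ tends uniformly to $0$ on $\{\xi\le a\}$ and to $1$ on $\{\xi\ge a'\}$.

If $\Sigma$ is a rectangle and $\lambda$ is injective, then any continuous $\xi$ that is strictly increasing in one coordinate is a slicing. Indeed, a level set projects injectively onto the other coordinate. Also, sliding along the monotone coordinate deformation retracts $\{\xi\le a\}$ and $\{\xi\ge a'\}$ onto compact subsets of two opposite sides. Lemma 1 gives S1 and S2.

Fix a smooth nondecreasing $\tau$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-2,2]$ and $0$ outside $[-3,3]$. Given $\xi$, levels $t_k$ and a width $\delta$, write
$$\tau_k:=\tau\big((\xi-t_k)/\delta\big),\qquad \chi_k:=\chi\big((\xi-t_k)/\delta\big).$$

**Lemma 9.** *Let $\xi$ be a slicing for $\lambda$, let $u$ be continuous on $\lambda(\Sigma)$, and let $\epsilon>0$. There are levels $t_1<\dots<t_N$ between $\min\xi$ and $\max\xi$ such that the following holds for all sufficiently small $\delta$. Let $M\subseteq C(\Sigma)$ be any closed subspace with $\lambda M\subseteq M$, and let $\gamma\in M$. Suppose that for each $k$ some $U_k\in M$ equals $\tau_k\gamma$ on $\{|\xi-t_k|\le2\delta\}$. Then*
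$$\operatorname{dist}(u(\lambda)\gamma,M)\le\epsilon\|\gamma\|.$$

*Proof.* By S1 and compactness, there are a partition $\min\xi=t_0,t_1,\dots,t_{N+1}=\max\xi$, a number $\delta_0>0$, and polynomials $q_0,\dots,q_N$ such that
$$|q_k(\lambda)-u(\lambda)|<\epsilon\quad\text{on }\{t_k-\delta_0\le\xi\le t_{k+1}+\delta_0\}.$$
For small $\delta$, the function $q_0(\lambda)+\sum_k\tau_k\cdot(q_k-q_{k-1})(\lambda)$ is within $\epsilon$ of $u(\lambda)$. So it suffices to prove that $\tau_k\gamma\in M$.

If $U\in M$ vanishes on $\{a\le\xi\le a'\}$, multiplying it by the polynomials in S2 shows that $\mathbf 1_{\{\xi\ge a'\}}U\in M$. Now $U_k$ vanishes for $\xi\in[t_k-2\delta,t_k-\delta]$, and $U_k-\gamma$ vanishes for $\xi\in[t_k+\delta,t_k+2\delta]$. Hence
$$\tau_k\gamma=\mathbf 1_{\{\xi\ge t_k-\delta\}}U_k-\mathbf 1_{\{\xi\ge t_k+2\delta\}}(U_k-\gamma)\in M.\qquad ∎$$

This lemma already yields a counterexample to the conjecture.

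**Example 2.** On $\Sigma=[0,1]\times[1,2]$, consider the oscillators
$$\ddot x+\sigma_1\dot x+\sigma_2x=u_1(t)+h(\sigma_1)u_2(t).$$
We claim that they are uniformly controllable for a residual set of continuous $h:[0,1]\to\mathbb R$.

The two eigenvalues embed $\Sigma$ in the discs $|z\mp\mathrm i|\le3/4$. For either eigenvalue $\lambda$, the left eigenvector $y=(\lambda+\sigma_1,1)$ gives $y^\top B=(1,h)$. Given $\varphi\in C(\Sigma)$, the set of $h$ with $\operatorname{dist}(\varphi,M(\lambda;1,h))<2\epsilon$ is open. To see that it is dense, apply Lemma 9 with $\xi=\sigma_1$, $\gamma=1$ and $u=\varphi\circ\lambda^{-1}$, and put
$$h':=h+\sum_k\chi_k\big(h(t_k)+\delta\tau_k-h\big).$$
Then $h'\to h$ uniformly as $\delta\to0$, and $U_k:=(h'-h(t_k))/\delta$ belongs to $M(\lambda;1,h')$ and has the required form. Baire's theorem, applied to a countable dense set of $\varphi$ and to rational $\epsilon$, together with Lemma 3, proves the claim.

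For a general pattern, the two inputs may enter at different nodes and pass through other components. The ratio of their coefficients in a mode is then a complex function of $\sigma$, and the following proof has to control it.

*Proof of Proposition 4.4.* All components are even. By Lemma 2 and rescaling, it suffices to treat $\Sigma=[0,\eta]^2$ for one $\eta>0$.

*Step 1: Edge reduction.* Call a component a *root* if it receives no edge from another component. By C2, each root receives edges from two different control-nodes. Keep two such edges and delete its other incoming edges. For each other component, keep exactly one incoming edge, coming from another component. Edges inside components are all kept. It suffices to treat this reduced pattern, and we form the family (5) for it.

Each component $H$ now descends from a unique root $H_0$. Let the two control edges enter $H_0$ at nodes $i$ and $i'$, possibly equal. Give them the weights $1$ and $g(\sigma)$. For a node $w$ of $H_0$ and $\zeta\in\mathbb R^2$, define the rational function
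$$R_w(\zeta,z):=\frac{\operatorname{adj}(zI-A_{H_0}(\zeta))_{wi'}}{\operatorname{adj}(zI-A_{H_0}(\zeta))_{wi}}.$$
Only column $o$ of $A_{H_0}$ varies, so $R_o$ does not depend on $\zeta$.

For every mode $j$ of $H$, there is a node $w$ such that

$$y_{j,i'}/y_{j,i}=R_w(\zeta^{H_0},\lambda_j). \tag{6}$$

If $H=H_0$, this holds for every $w$, and we take $w=o$. Otherwise, let $w$ be the tail of the edge by which paths to $H$ leave $H_0$. Then $(y_j|_{H_0})^\top(\lambda_jI-A_{H_0})$ is a multiple of $e_w^\top$, which gives (6). By regularity, the numerator and denominator of $R_w$ are nonzero at the points appearing in (6).

Since $y_j$ vanishes on all other roots, Lemma 3 reduces our task to arranging

$$M(\lambda_j;1,\Gamma_j)=C(\Sigma),\qquad \Gamma_j:=g\,R_w(\zeta^{H_0},\lambda_j). \tag{7}$$

Each root has its own function $g$, so we may treat one root and its descendants at a time.

*Step 2: Two kinds of modes.* Call a mode *rigid* if its $R_w$ does not depend on $\zeta$, and *flexible* otherwise. Modes of $H_0$ are rigid. We claim that, for a flexible mode, $\operatorname{Im}\nabla_\zeta\log R_w$ does not vanish identically on any nonempty open subset of $\mathbb R^2\times\mathbb C$.

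Suppose it does. The rational functions $\partial_{\zeta_1}\log R_w$ and $\partial_{\zeta_2}\log R_w$ are then real-valued and holomorphic in $z$ on that set, so they do not depend on $z$. Thus $R_w=\rho(\zeta)R(z)$, with $\rho$ and $R$ rational with real coefficients. For an eigenvalue $\lambda(\zeta)$ of $A_{H_0}(\zeta)$, we have $R_w(\zeta,\lambda(\zeta))=R_o(\lambda(\zeta))$. Hence
$$\rho(\zeta)=(R_o/R)(\lambda(\zeta))$$
for generic small $\zeta$. Since $\lambda$ is a local diffeomorphism, $R_o/R$ is real on an open set, and so it is constant. Then $\rho$ is constant, contrary to flexibility.

For $H\ne H_0$, the map $(\zeta^{H_0},\zeta^H)\mapsto(\zeta^{H_0},\lambda_j(\zeta^H))$ is open. By the claim, we can move the base point of (5) slightly, and then rotate the coordinates $\zeta^{H_0}$, so that

$$\operatorname{Im}\partial_{\zeta_1}\log R_w(0,\lambda_j(0))\neq0\quad\text{for every flexible mode }j. \tag{8}$$

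*Step 3: A complete metric space of systems.* Put $\zeta^H=\sigma$ for $H\neq H_0$, and $\zeta^{H_0}=(X(\sigma),\sigma_2)$. Write $\partial_1:=\partial/\partial\sigma_1$. Let $\mathcal S$ be the nonempty set of real $C^1$ pairs $(X,g)$ on $\Sigma$ with
$$|X|<\eta,\qquad g>0,\qquad \partial_1X>0,\qquad \partial_1g>0.$$
Let $\overline{\mathcal S}$ be its closure in the supremum norm. Choose $\eta$ so small that the parameters stay in the domain of (5) and the following hold.

- For each rigid mode, $R_w$ has no zero or pole on a closed disc containing all values of $\lambda_j$.
- For each flexible mode, the map
$$\Phi(\sigma,X,g):=\big(\sigma,\ g\,R_w((X,\sigma_2),\lambda_j(\sigma))\big)$$
is a diffeomorphism from $\Sigma\times(-\eta,\eta)\times(0,\infty)$ onto a relatively open subset of $\Sigma\times\mathbb C$. This is possible by (8): the argument of the second entry determines $X$, and its modulus then determines $g$.

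For a mode $j$, a function $\varphi\in C(\Sigma)$ and $\epsilon>0$, let
$$\mathcal O:=\{(X,g)\in\overline{\mathcal S}\mid \operatorname{dist}(\varphi,M(\lambda_j;1,\Gamma_j))<2\epsilon\}.$$
This set is open, because $\lambda_j$ and $\Gamma_j$ depend continuously on $(X,g)$. If every such $\mathcal O$ is dense, Baire's theorem gives one pair that satisfies (7) for all modes.

It remains to approximate a given $(X,g)\in\mathcal S$ by elements of $\mathcal O$. For this pair, $\lambda:=\lambda_j$ is injective on $\Sigma$. So $\varphi=u(\lambda)$ with $u$ continuous, and we can use Lemma 9 with $\gamma=1$.

*Step 4: Density for rigid modes.* Both $R_w$ and $1/R_w$ are uniform limits of polynomials on the disc chosen above. Hence $M(\lambda;1,\Gamma_j)=M(\lambda;1,g)$, for any continuous $g$.

Use the slicing $\xi=g$. Define $h:\mathbb R\to\mathbb R$ by $h(s)=t_k+\delta\tau((s-t_k)/\delta)$ for $|s-t_k|\le2\delta$, by $h(s)=s$ at distance at least $3\delta$ from all $t_k$, and affinely in between. Then $h$ is nondecreasing and within $3\delta$ of the identity. It is a uniform limit of smooth functions with positive derivative, so $(X,h\circ g)\in\overline{\mathcal S}$ for small $\delta$.

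The eigenvalue $\lambda$ is unchanged. Lemma 9, with $U_k:=(h\circ g-t_k)/\delta$, shows that $(X,h\circ g)\in\mathcal O$. Let $\delta\to0$.

*Step 5: Density for flexible modes.* Here $H\ne H_0$, so $\lambda=\lambda_j(\sigma)$ is a smooth embedding that does not depend on $(X,g)$. Use the slicing $\xi=\sigma_2$. Write $\Gamma:=\Gamma_j$ and $|\psi|_*:=|\psi|+|\partial_1\psi|$, and fix $\theta>0$.

On the segment $\sigma_2=t_k$, approximate $\partial_1\Gamma/\partial_1\lambda$ by a polynomial in $\lambda$, using S1, and integrate. This gives a polynomial $q_k$ with $|q_k(\lambda)-\Gamma|_*<\theta$ on the segment. For small $\delta$, the inequality persists on $\{|\sigma_2-t_k|\le3\delta\}$, and these strips are disjoint. Put
$$\Gamma':=\Gamma+\sum_k\chi_k\big(q_k(\lambda)+\theta\tau_k-\Gamma\big).$$
The functions $\chi_k$ and $\tau_k$ do not depend on $\sigma_1$, so $|\Gamma'-\Gamma|_*<2\theta$.

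For small $\theta$, the equation $\Phi(\sigma,X',g')=(\sigma,\Gamma')$ defines a $C^1$ pair $(X',g')$. By the chain rule, $|X'-X|_*$ and $|g'-g|_*$ tend uniformly to zero with $\theta$. In particular, $(X',g')\in\mathcal S$ for small $\theta$. Lemma 9, with $U_k:=(\Gamma'-q_k(\lambda))/\theta$, gives $(X',g')\in\mathcal O$. ∎

### 4.5 Sufficiency over Two-dimensional Polyhedra

**Proposition 4.5.** *The bounds on $r(\Sigma)$ and item 2 of Theorem 3.2 hold.*

*Proof.* *Bounds on $r(\Sigma)$.* Triangulate $\Sigma$. Let $F$ be affine on simplices and send the vertices to points in general position. It is then injective on each closed simplex. For each simplex $S$, let $b_S$ be the product of the barycentric coordinates of its vertices. This function is nonzero at $\sigma$ exactly when $S$ is a face of the smallest simplex $S(\sigma)$ containing $\sigma$. Distinct points of a fiber share no closed simplex. So on each fiber the matrix $[b_{S(\sigma)}(\sigma')]$ is diagonal and nonsingular, and $r(\Sigma)<\infty$.

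A compact connected orientable surface embeds in a closed one. The latter is homeomorphic to
$$\{(\zeta,s)\in P\times\mathbb R\mid |s|=\operatorname{dist}(\zeta,\mathbb R^2\setminus P)\},$$
where $P\subset\mathbb R^2$ is a closed disc with holes. Take $F=\zeta$ and $b=(1,s)$.

*Construction.* Let $F$ and $b$ realize $r:=r(\Sigma)$. Reduce the pattern as in Step 1 above, but keep edges from $r+2$ different control-nodes into each root. Give them the weights $b_1,\dots,b_r,g_1,g_2$, and put $\zeta^H=\eta F$ for all $H$, with $\eta$ small.

For a mode with eigenvalue $\lambda=\lambda_j(\eta F)$, the space in Lemma 3 is
$$M_g:=M(\lambda;\gamma_1,\dots,\gamma_r,c_{r+1}g_1,c_{r+2}g_2),\qquad \gamma_l:=c_lb_l.$$
The $c_l$ are entries of $y_j$. They are nowhere vanishing continuous functions of $F$, and hence of $\lambda$. Therefore $(\gamma_1,\dots,\gamma_r)$ separates the fibers of $\lambda$.

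Fix $l\le r$, a continuous $u$ and $\epsilon>0$. By Lemma 4 and Baire's theorem, it suffices to show that the open set of continuous $g:\Sigma\to\mathbb R^2$ with $\operatorname{dist}(u(\lambda)\gamma_l,M_g)<2\epsilon\|\gamma_l\|$ is dense.

The function $\xi=\operatorname{Re}\lambda$ is a slicing, by Lemma 1 applied to a vertical segment and to a pair of rectangles. Take the levels $t_k$ from Lemma 9, and fix $g$ and $\theta>0$. On $\{\xi=t_k\}$, choose polynomials $q_1,q_2$ with
$$|q_1(\lambda)c_{r+1}-1|<\tfrac14,\qquad |q_2(\lambda)c_{r+2}-\mathrm i|<\tfrac14 .$$
There, the real-linear map $L_kv:=q_1(\lambda)c_{r+1}v_1+q_2(\lambda)c_{r+2}v_2$ from $\mathbb R^2$ to $\mathbb C$ has an inverse of norm at most $2$. By S1 and Lemma 4, some $\psi_k\in M(\lambda;\gamma_1,\dots,\gamma_r)$ satisfies $|L_kg-\psi_k|<\theta$ on the same level set.

For small $\delta$, these inequalities persist on the disjoint sets $\{|\xi-t_k|\le3\delta\}$. Put
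$$g':=g+\sum_k\chi_kL_k^{-1}(\psi_k+\theta\tau_k\gamma_l-L_kg).$$
Then $\|g'-g\|\le2\theta(1+\|\gamma_l\|)$. The functions $U_k:=(L_kg'-\psi_k)/\theta$ belong to $M_{g'}$ and satisfy the hypothesis of Lemma 9. Letting $\theta\to0$ proves density. ∎

*Proof of Theorems 3.1 and 3.2.* Proposition 4.1 gives all the necessity statements. Sufficiency in Theorem 3.1 is Proposition 4.3 in cases (a) and (b) and Proposition 4.4 in case (c). In case (d), condition-C never holds. Proposition 4.5 gives the rest of Theorem 3.2. ∎

## 5 Conclusions and Outlooks

Over finite graphs without isolated vertices, and over compact planar sets with interior, structural controllability is decided by a Hamiltonian decomposition and by the number of inputs that reach each component. For an odd component, the polynomial (2) always has a real root. This ties its input count to cutwidth and excludes two-dimensional parameterization spaces. An even component can move all its eigenvalues in the plane, and two inputs suffice for it on all these spaces.

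Two questions remain open. For nonplanar two-dimensional polyhedra, Theorem 3.2 does not give the exact number of inputs. Over the sphere and the torus, it places that number between two and four. Also, our planar examples are only known to be continuous, while real-analytic ones do not exist [8]. We do not know how much regularity, for instance Hölder or Lipschitz, is compatible with uniform controllability over a square.
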